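# When the Reduced Row Echelon Form of a Sparse Random Matrix Forgets Its Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver of sparse random linear network coding that has collected $k$ coding vectors of length $n$ holds the reduced row echelon form of a sparse random $k\times n$ matrix over $F_q$. We ask how far this whole object is, in total variation, from the echelon form of a uniform matrix. We determine the distance up to $o(1)$ for fixed $q$, for $k\to\infty$ with $k\le n$, and for every density $p$ of non-zero coefficients such that $np-\ln n\to\infty$ and $p$ stays below $1-1/q$ by a fixed margin. For fixed $p$, the distance falls from $1$ to $0$ at $k=nR+(1+o(1))\sqrt{2vn\ln n}$, with a Gumbel profile. Here $R$ and $v$ are the capacity and the dispersion of the $q$-ary symmetric channel with error probability $p$. For $p=\gamma\ln n/n$ with $\gamma>1$, the fall occurs when $n-k$ is an explicit multiple of $\ln^2n$. The same thresholds decide whether $n-k$ columns of the inverse of a nonsingular sparse matrix are jointly close to uniform.

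**Index Terms.** Sparse random linear network coding, reduced row echelon form, inverse matrix, total variation distance, cutoff.

## I. Introduction

Sparse Random Linear Network Coding (SRLNC) lowers the cost of Random Linear Network Coding (RLNC) by setting most coding coefficients to zero. A receiver runs Gaussian elimination on the coding vectors it has collected, so its state is the Reduced Row Echelon Form (RREF) of a sparse random matrix. This state determines the rank, the source packets already decoded, and the distribution of the coding vectors that a relay would produce by uniform recoding.

Chen, Lu and Dong [1] used the RREF to approximate the decoding success probability of SRLNC. They identified the dependence between its entries as a main obstacle, and handled it by treating the inverse of a sparse random matrix as another sparse random matrix. This suggests a question about the joint law of all the entries. *After how many packets does the RREF stop carrying any evidence that the code was sparse?*

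Several works show that particular statistics forget the entry distribution. For the nonsingular probability and the rank, see [2]–[6]. Recently, Shen [7] proved this for any fixed collection of primary parts of the rational canonical form over a prime field, under the optimal condition $np-\ln n\to\infty$. The closest result to our question is that of Luh, Meehan and Nguyen [8, Th. 1.6]. For the normal vector of $n-1$ random vectors with a fixed entry law, they showed that single coordinates, pairs of coordinates and symbol frequencies behave as in the uniform model. The results of [7], [8] allow more general entry laws than ours, but do not control the law of the whole subspace. Similarly, Mosheiff *et al.* [9] showed that random LDPC codes inherit the local properties of random linear codes, which are properties of boundedly many codewords.

Other works concern a single noise vector. Its syndrome with respect to a uniform code is nearly uniform once its entropy sufficiently exceeds the redundancy. This is the leftover hash lemma [10], known in coding theory as smoothing [11], [12]. For lattices, Ajtai [13] gave a special construction of a short basis that spans a nearly uniform lattice. In our problem the basis has independent entries, and each basis vector must be smoothed by the code spanned by the other sparse vectors.

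Under the assumptions of Section II, our contributions are as follows.

- We prove that all sufficiently heavy rows of a sparse matrix can be replaced by uniform rows with an $o(1)$ change in the law of the RREF (Theorem 1).
- For $k\to\infty$, we give a formula, exact up to $o(1)$, for the distance between the RREFs of SRLNC and RLNC (Theorem 2). It is governed by the lightest rows. For fixed sparsity it yields a cutoff at channel capacity, so the whole row space can be nearly uniform while its codimension is still linear in $n$.
- We show that the same cutoff governs the joint uniformity of columns of the inverse matrix (Theorem 3).

Section II fixes the model, Section III proves the theorems, and Section IV evaluates the thresholds. Section V concludes. Three auxiliary lemmas are proved in the appendix.

## II. System Model

A generation has $n$ source packets, and a receiver has collected $k$ coded packets, $1\le k\le n$. Put $d=n-k$. The coding vectors are the rows of a $k\times n$ matrix $A$ with independent entries. Each entry is zero with probability $p_0=1-p$ and equals each non-zero element of $F_q$ with probability $p/(q-1)$. Throughout, $q$ and $\epsilon>0$ are fixed, $n\to\infty$, and
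$$np-\ln n\to\infty,\qquad p\le 1-1/q-\epsilon. \tag{1}$$

Let $U$ be a uniform $k\times n$ matrix, and let $\mathrm{TV}$ denote the total variation distance between laws. We study
$$D=\mathrm{TV}\big(\mathrm{rref}(A),\mathrm{rref}(U)\big).$$
The RREF and the row space determine each other, so $D$ is also the distance between the two random row spaces.

The first condition in (1) cannot be relaxed. If $np\le\ln n+O(1)$ and $k\ge2\log_qn$, then $A$ has a zero column with probability bounded away from zero, while $U$ has one with probability $o(1)$. A zero column is visible in the RREF, so $D\not\to0$.

Write $|x|$ for the Hamming weight. Let $\sigma_w$ be the uniform law on the vectors of weight $w$, and put
$$s_w=\binom nw(q-1)^w,\qquad b_w=\binom nwp^wp_0^{\,n-w},\qquad N_w=\frac{s_w}{(q-1)q^{d}}.$$
A row of $A$ has law $\mu=\sum_wb_w\sigma_w$. A *line* is a one-dimensional subspace, and its weight is that of its non-zero vectors. For $w\ge1$, $N_w$ is the expected number of lines of weight $w$ in the kernel of a uniform $d\times n$ matrix. Define
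$$g=\min\{w\ge1:\ N_1+\dots+N_w\ge1/\ln n\},\qquad b_{<g}=\sum_{w<g}b_w .$$
Thus $g$ is a form of the Gilbert–Varshamov distance. It exists for $n\ge3$, because $\sum_{w\ge1}N_w\ge q^{k-1}$.

Let $h_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. We use the standard bounds
$$\frac{q^{nh_q(w/n)}}{n+1}\le s_w\le\sum_{i\le w}s_i\le q^{nh_q(w/n)},\qquad w\le(1-1/q)n. \tag{2}$$

In proving a limit statement we may pass to subsequences. We may therefore assume that one of the following cases holds, and we define a weight $w_{\max}$ in each.

- **Case I:** $np/\ln n\to\infty$, with $w_{\max}=(1-1/q-\epsilon/2)n$.
- **Case II:** $np=O(\ln n)$, with $w_{\max}=\ln^2n$.

In both cases the Chernoff bound gives
$$n\sum_{w>w_{\max}}b_w\to0. \tag{3}$$
Below, $c$ denotes positive constants independent of $n$, and $C$ denotes constants depending only on $q$. Inequalities are asserted for large $n$.

## III. Performance Analysis

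### A. Previous Results Analysis

If $A=(A_1,A_2)$ with $A_1$ nonsingular, then $\mathrm{rref}(A)=(I,A_1^{-1}A_2)$. In [1, Lem. 3], the entries of $A_1^{-1}$ are approximated as independent with the original sparsity. That approximation serves to estimate one probability, and it comes with no bound on the joint law.

We avoid the entries of the inverse altogether. Let $x$ be one row and $V$ the span of the other rows. Given $V$, the RREF depends on $x$ only through the coset $x+V$. If that coset is nearly uniform, then $x$ can be replaced by a uniform row.

Replacing one variable at a time is Lindeberg's method, and row swapping was applied to ranks in [6]. Our Fourier estimate is the one used for smoothing in [11], [12], and the count of light kernel vectors follows the pattern of [4], [5], [7]. Two further points are needed. First, $V$ is spanned by a mixture of sparse and replaced rows. Second, near the boundary of (1), the probability that $V$ fails to smooth can be far larger than $1/k$. We show that this probability decays geometrically as the replacement proceeds.

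### B. The Replacement of Heavy Rows

For $B\subseteq\{1,\dots,n\}$, let $A^B$ be obtained from $A$ by replacing each row whose weight lies in $B$ with an independent uniform vector. Put
$$\beta=\sum_{w\in B}b_w,\qquad \kappa(B)=\sum_{w\in B}b_w\min\{1,N_w^{-1/2}\}.$$
The rows of $A^B$ are independent with law $\mu^B=\sum_{w\notin B}b_w\sigma_w+\beta\,\mathcal U$, where $\mathcal U$ is uniform on $F_q^n$.

Call $B$ *admissible* if it is non-empty and every $w\in B$ satisfies $w\le w_{\max}$ and $N_w\ge1$. Then $q^d\le s_w$ for some $w\le w_{\max}$, so (2) and $s_w\le(qn)^w$ give
$$k-1\ge cn\ \text{ in both cases},\qquad d=O(\ln^3n)\ \text{ in Case II}. \tag{4}$$

Fix a non-trivial additive character $\chi$ of $F_q$, and write $\hat\sigma_w(y)=E_{x\sim\sigma_w}\chi(x\cdot y)$. For a subspace $V$, let $\Delta_w(V)$ be the total variation distance between the law of $x+V$, with $x\sim\sigma_w$, and the uniform law on $F_q^n/V$.

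**Lemma 1.** *For every $V$ and $w$,*
$$4\Delta_w(V)^2\le\sum_{y\in V^\perp\setminus\{0\}}|\hat\sigma_w(y)|^2,\qquad \sum_{y\in F_q^n}|\hat\sigma_w(y)|^2=\frac{q^n}{s_w}.$$

*Proof:* The characters of $F_q^n/V$ are $x\mapsto\chi(x\cdot y)$ with $y\in V^\perp$. The inequality is Cauchy–Schwarz followed by Parseval's identity on this group. The equality is Parseval's identity on $F_q^n$. ∎

For a fixed $y$ of weight $t\ge1$, let $a(t)$ and $a'(t)$ be the probabilities of $x\cdot y=0$ under $\mu$ and $\mu^B$, respectively. The next lemma separates the weights at which these are close to $1/q$ from the weights that are unlikely to occur in $V^\perp$.

**Lemma 2.** *Let $B$ be admissible. There are a set $T\subseteq\{1,\dots,n\}$ and a sequence $\delta_n\to0$ such that*
$$\max\{a(t),a'(t)\}^{k-1}\le Cq^{-k}\qquad(1\le t\le n,\ t\notin T), \tag{5}$$
$$\sum_{t\in T}s_t\,a'(t)^ja(t)^{k-1-j}\le\delta_n(1-\beta/4)^j+n^{-2}\qquad(0\le j<k). \tag{6}$$

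*Proof:* Given in the appendix. ∎

We can now bound the cost of one replacement.

**Lemma 3.** *Let $B$ be admissible. Let $V_j$ be spanned by $k-1$ independent vectors, of which $j$ have law $\mu^B$ and the others have law $\mu$. Then*
$$\sum_{w\in B}b_w\,E\Delta_w(V_j)\le e_j:=C\kappa(B)+\delta_n\beta(1-\beta/4)^j+n^{-2}.$$

*Proof:* A vector of weight $t\ge1$ lies in $V_j^\perp$ with probability $a'(t)^ja(t)^{k-1-j}$. Hence (6) bounds the probability that $V_j^\perp$ contains a vector with weight in $T$. On that event we use $\Delta_w\le1$. Outside it, Lemma 1 bounds $4\Delta_w(V_j)^2$ by
$$\sum_{y\ne0,\ |y|\notin T}\mathbf 1\{y\in V_j^\perp\}\,|\hat\sigma_w(y)|^2 .$$
By (5) and Lemma 1, this sum has expectation at most $Cq^{n-k}/s_w\le C/N_w$. Jensen's inequality now gives
$$E\Delta_w(V_j)\le CN_w^{-1/2}+\delta_n(1-\beta/4)^j+n^{-2}.$$
Multiply by $b_w$ and sum over $w\in B$. ∎

**Theorem 1.** *Assume (1). For any $1\le k\le n$ and $B\subseteq\{1,\dots,n\}$, both of which may depend on $n$,*
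$$\mathrm{TV}\big(\mathrm{rref}(A),\mathrm{rref}(A^B)\big)\le Ck\,\kappa(B)+o(1).$$
*In particular, the distance tends to zero for $B=\{w:N_w\ge n^3\}$.*

*Proof:* Delete from $B$ the weights with $w>w_{\max}$ or $N_w<1$. By (3), this changes $A^B$ with probability at most $k\kappa(B)+o(1)$. If no weight remains, we are done. We may thus assume that $B$ is admissible.

Change the law of the rows from $\mu$ to $\mu^B$ one at a time. At the step for row $j+1$, condition on the other rows, whose span is distributed as $V_j$. The row space is then a function of the coset of row $j+1$ modulo $V_j$. Since
$$\mu-\mu^B=\sum_{w\in B}b_w(\sigma_w-\mathcal U),$$
Lemma 3 shows that this step changes the law of the row space by at most $e_j$. Finally, $\sum_{j\ge0}\beta(1-\beta/4)^j=4$, so
$$\sum_{j<k}e_j\le Ck\kappa(B)+4\delta_n+1/n. \tag{7}$$
∎

### C. The Distance Between the Two Echelon Forms

For $\Lambda,\nu\ge0$ and $N>0$, let $Z$ have the Poisson law $\mathrm{Po}(N)$, and define
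$$F(\Lambda,\nu,N)=E\Big[1-e^{-\Lambda-\nu}\big(1+\nu/N\big)^{Z}\Big]_+ .$$
The variable $L=e^{-\nu}(1+\nu/N)^Z$ is the likelihood ratio of $\mathrm{Po}(N+\nu)$ to $\mathrm{Po}(N)$. It has mean $1$ and second moment $e^{\nu^2/N}$, and the two Poisson laws are at distance at most $\nu$. Therefore
$$0\le F(\Lambda,\nu,N)-(1-e^{-\Lambda})\le E|L-1|\le\min\Big\{2\nu,\sqrt{e^{\nu^2/N}-1}\Big\}. \tag{8}$$

We need two auxiliary lemmas. The first shows that, when light rows are rare, all weights above $g$ can be replaced.

**Lemma 4.** *Let $m\le n$ tend to infinity, and suppose that $mb_{<g}$ is bounded.*

1. *In Case I, $mb_g\to0$ and $m\kappa(\{g,\dots,n\})\to0$.*
2. *In Case II, $g=O(\ln n)$, $d=O(\ln^2n)$, $mb_g=O(\ln n)$ and $m\kappa(\{g+1,\dots,n\})\to0$.*

*Proof:* Given in the appendix. ∎

The second lemma describes the lightest lines of a uniform code. The law of the minimum distance of such codes is studied in [14]. Let $X(W)$ be the number of lines of weight $g$ in a subspace $W$. Call $W$ *regular* if it has dimension $k$, contains no line of weight below $g$, has $X(W)\le\ln^4n$, and its lines of weight $g$ have pairwise disjoint supports.

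**Lemma 5.** *Suppose that $k\to\infty$, $g=O(\ln n)$ and $N_g\le\ln^3n$. Then the row space $W$ of $U$ is regular with probability $1-o(1)$, and $\mathrm{TV}(X(W),\mathrm{Po}(N_g))\to0$.*

*Proof:* Given in the appendix. ∎

**Theorem 2.** *Assume (1), and let $k\le n$ tend to infinity. Put $\Lambda=kb_{<g}$ and $\nu=kb_g$. Then*
$$D=F(\Lambda,\nu,N_g)+o(1). \tag{9}$$
*If $np/\ln n\to\infty$, then*
$$D=1-e^{-\Lambda}+o(1). \tag{10}$$

*Proof:* For $u\ne0$ the vector $uU$ is uniform. A union bound over the lines of $F_q^k$ shows that the row space of $U$ contains a line of weight below $g$ with probability at most $N_1+\dots+N_{g-1}<1/\ln n$. On the other hand, $A$ has a non-zero row of weight below $g$ with probability at least $1-e^{-\Lambda}-np_0^n$. Hence
$$D\ge1-e^{-\Lambda}-o(1). \tag{11}$$
If $\Lambda\to\infty$, both claims follow from (8) and (11). We may therefore assume that $\Lambda$ is bounded, and apply Lemma 4 with $m=k$.

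Suppose first that Case I holds, or that Case II holds with $N_g>\ln^3n$. Then $\nu\to0$ or $\nu^2/N_g\to0$, respectively. In both situations $k\kappa(B)\to0$ for $B=\{g,\dots,n\}$. All rows are replaced with probability $(1-\Lambda/k)^k=e^{-\Lambda}+o(1)$, and given this event $A^B$ is uniform. Theorem 1 gives $D\le1-e^{-\Lambda}+o(1)$. Together with (11) and (8), this proves (9) and (10).

It remains to treat Case II with $N_g\le\ln^3n$. Take $B=\{g+1,\dots,n\}$. By Theorem 1 and Lemma 4, we may replace $A$ by $A^B$. Note that $k\sim n$ and
$$1-\beta=(\Lambda+\nu)/k=O(\ln n/n).$$

Fix a regular $W$, and put $X=X(W)$. The rows of $A^B$ span $W$ exactly when they form a basis of it. In that event every unreplaced row has weight $g$. Since the lines of weight $g$ have disjoint supports, $W$ contains exactly $(X)_j(q-1)^j$ ordered independent $j$-tuples of vectors of weight $g$, where $(X)_j$ is the falling factorial. Summing over the number $j$ of unreplaced rows gives
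$$\Pr\{A^B\text{ spans }W\}=\sum_{j=0}^X\binom kjb_g^j\beta^{k-j}\,\frac{(X)_j(q-1)^j}{s_g^j}\prod_{i=j}^{k-1}\frac{q^k-q^i}{q^n}.$$
Divide by $\Pr\{U\text{ spans }W\}=\prod_{i=0}^{k-1}(q^k-q^i)q^{-n}$. The likelihood ratio is
$$\mathcal L(W)=\sum_{j=0}^X\binom Xj\Big(\frac{b_g}{N_g}\Big)^j\frac{(k)_j\,\beta^{k-j}}{\prod_{i<j}(1-q^{i-k})}.$$
Uniformly for $j\le\ln^4n$, we have $(k)_j\sim k^j$ and $\beta^{k-j}\sim e^{-\Lambda-\nu}$, and the denominator tends to $1$. Thus, uniformly over regular $W$,
$$\mathcal L(W)=(1+o(1))\,e^{-\Lambda-\nu}(1+\nu/N_g)^{X(W)}.$$
The distance between the two row spaces equals $E[1-\mathcal L(W)]_+$, where $W$ is the row space of $U$. The integrand lies in $[0,1]$, so Lemma 5 gives (9). ∎

*Remark:* When $np/\ln n\to\infty$, the proof identifies an asymptotically optimal test for sparsity: check whether the row space contains a non-zero vector of weight below $g$. We make no claim that this test can be run efficiently.

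### D. The Columns of the Inverse Matrix

Let $H$ be an $n\times n$ matrix with independent rows of law $\mu$. Fix $d$ columns of $H^{-1}$, where $1\le d<n$, and define $k=n-d$, $N_w$ and $g$ as before. Let $D_{\rm inv}$ be the total variation distance between the joint law of these columns, given that $H$ is nonsingular, and the uniform law on $n\times d$ matrices of rank $d$.

**Theorem 3.** *Assume (1).*

1. *If $nb_{<g}\to0$ and $nb_g\min\{1,N_g^{-1/2}\}\to0$, then $D_{\rm inv}\to0$. When $np/\ln n\to\infty$, the first condition implies the second.*
2. *If $nb_{<g}\to\infty$, then $D_{\rm inv}\to1$.*

*Proof:* By symmetry, take the matrix $Y$ formed by the last $d$ columns. Let $\Phi(H)=Y$ if $H$ is nonsingular, and let $\Phi(H)$ be a special symbol otherwise.

Let $W$ be the span of the first $k$ rows. Then $H$ is nonsingular exactly when $\dim W=k$ and the last $d$ rows form a basis modulo $W$. In that event, $x\mapsto xY$ is the linear map with kernel $W$ that sends these rows to the unit vectors. So $\Phi(H)$ depends only on $W$ and on the cosets of the last $d$ rows modulo $W$.

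For admissible $B$, replace all $n$ rows in order, as in Theorem 1. The first $k$ steps cost at most $e_0,\dots,e_{k-1}$. Given the other rows, a later row affects $\Phi$ only through its coset modulo the span of the first $k-1$ rows, so its step costs at most $e_{k-1}$. Since $e_j$ is non-increasing, the total is at most $(n/k)\sum_{j<k}e_j$. By (4) and (7),
$$\mathrm{TV}\big(\Phi(H),\Phi(H^B)\big)\le Cn\kappa(B)+o(1). \tag{12}$$
This extends to every $B$ by the deletion step in the proof of Theorem 1.

For part 1, take $B=\{g,\dots,n\}$. Lemma 4 with $m=n$ gives $n\kappa(B)\to0$, and it also gives the last sentence of part 1. All rows are replaced with probability $1-o(1)$. Hence the law of $\Phi(H)$ is within $o(1)$ of its law for a uniform matrix. A uniform matrix is nonsingular with probability greater than $1/4$, and its inverse is then uniform among nonsingular matrices. Conditioning proves part 1.

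The same argument applies to $d=0$, where $\Phi$ records only nonsingularity. There $g=1$, $N_1=n$, $nb_0\to0$ and $nb_1\le q\ln n$. It follows that $\Pr\{H\text{ nonsingular}\}\ge1/4-o(1)$ under (1). So events of probability $1-o(1)$ keep that property after conditioning.

For part 2, suppose first that $k\ge cn$. With probability $1-o(1)$, one of the first $k$ rows is a non-zero vector $x$ with $|x|<g$, and it satisfies $xY=0$. If $Y$ is uniform of rank $d$, it annihilates a given line with probability $(q^k-1)/(q^n-1)\le q^{-d}$. Such an $x$ then exists with probability at most $1/\ln n$.

Suppose instead that $k=o(n)$. The last row $x$ satisfies $xY=(0,\dots,0,1)$, and $|x|\le(1-1/q-\epsilon/2)n$ with probability $1-o(1)$. By (2), there are at most $q^{(1-c)n}$ vectors of such weight. For uniform $Y$, each satisfies this equation with probability at most $1/(q^d-1)$, so the union bound is $o(1)$. In both situations $D_{\rm inv}\to1$. ∎

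## IV. Explicit Thresholds

We first consider fixed sparsity. Put
$$R=1-h_q(p),\qquad v=pp_0\Big(\log_q\frac{(q-1)p_0}{p}\Big)^2 .$$

**Corollary 1.** *Fix $0<p<1-1/q$, and let $k\le n$ tend to infinity. Define $\zeta$ and $\tau$ by*
$$k=nR+\zeta\sqrt{nv},\qquad \zeta=\sqrt{2\ln n}+\frac{\tau+\ln R-\frac12\ln(4\pi\ln n)}{\sqrt{2\ln n}}.$$
*If $\tau\to\tau_0\in[-\infty,\infty]$, then*
$$D\to1-\exp(-e^{-\tau_0}).$$
*For $k<n$, we also have $D_{\rm inv}\to0$ if $\tau_0=\infty$, and $D_{\rm inv}\to1$ if $\tau_0=-\infty$.*

*Proof:* Let $\tau_0$ be finite. By (2), $nh_q(g/n)=d+O(\ln n)$. Since $v=pp_0h_q'(p)^2$, Taylor's formula gives
$$g=np-\zeta\sqrt{npp_0}+O(\ln n).$$
For fixed $p$, the binomial tail beyond $\zeta$ standard deviations is asymptotic to $e^{-\zeta^2/2}/(\zeta\sqrt{2\pi})$ when $\zeta\to\infty$ and $\zeta=o(n^{1/6})$ [15, Sec. VII.6]. The shift of $O(\ln n)$ in $g$ changes this by a factor $1+o(1)$. Hence $nb_{<g}\to e^{-\tau_0}/R$ and $\Lambda\to e^{-\tau_0}$, and (10) applies.

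The quantity $b_{<g}$ is non-increasing in $k$. Thus $nb_{<g}$ tends to $0$ if $\tau_0=\infty$, and to $\infty$ if $\tau_0=-\infty$. In the latter case also $\Lambda\to\infty$. This is immediate for $k\ge nR/2$, and for smaller $k$ the bound (2) gives $b_{<g}\to1$. Theorems 2 and 3 finish the proof. ∎

We next allow the density to vanish.

**Corollary 2.** *Assume (1), let $k<n$ tend to infinity, and define $d^*$ in either of the following situations.*

1. *If $np/\ln n\to\infty$, put $d^*=nh_q(p)$.*
2. *If $p=\gamma\ln n/n$ with fixed $\gamma>1$, put $d^*=\alpha\ln^2n/\ln q$, where $\alpha\in(0,\gamma)$ solves $\gamma-\alpha+\alpha\ln(\alpha/\gamma)=1$.*

*Fix $\eta>0$. Then $D$ and $D_{\rm inv}$ tend to $0$ if $d\le(1-\eta)d^*$, and to $1$ if $d\ge(1+\eta)d^*$.*

*Proof:* We may take $\eta$ small. By Theorems 2 and 3 and by (8), it suffices to show that $n(b_{<g}+b_g)\to0$ below the threshold and that $kb_{<g}\to\infty$ above it.

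In the first situation $d^*/\ln n\to\infty$. By (2) and the concavity of $h_q$, we have $g\le\lceil(1-\eta/2)np\rceil$ below the threshold and $g>(1+\eta/2)np$ above it. The Chernoff bound gives both claims.

In the second situation, $\ln s_w\sim w\ln n$ for $1\le w=O(\ln n)$. Hence $g\le(1-\eta+o(1))\alpha\ln n$ below the threshold and $g\ge(1+\eta-o(1))\alpha\ln n$ above it. For fixed $0<u<\gamma$, Stirling's formula gives
$$\sum_{w\le u\ln n}b_w=n^{-(\gamma-u+u\ln(u/\gamma))+o(1)}.$$
The function $\gamma-u+u\ln(u/\gamma)$ is strictly decreasing on $(0,\gamma)$. This proves both claims for $k\ge n/2$. For smaller $k$, we have $g\ge cn$ and $b_{<g}\to1$. ∎

For example, $R\approx0.531$ when $q=2$ and $p_0=0.9$, and $R\approx0.710$ when $q=256$ and $p_0=0.8$. In the first example, as $n\to\infty$, a receiver holding $54\%$ of a generation has a state that no test can distinguish from that of an RLNC receiver. Likewise, any prescribed $46\%$ of the columns of the inverse are jointly close to uniform. In this limit, the independence assumed in [1, Lem. 3] holds across linearly many columns, but with sparsity $1/q$ in place of $p_0$.

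## V. Conclusion and Future Work

For a fixed field, densities satisfying (1) and $k\to\infty$, we determined the distance between the echelon forms of SRLNC and RLNC up to $o(1)$. Elimination erases the sparsity of all rows that are sufficiently heavier than the Gilbert–Varshamov distance, and the lightest rows decide when the last evidence disappears. For fixed sparsity, this happens at the capacity of the $q$-ary symmetric channel, with a Gumbel profile.

The results are asymptotic, and useful bounds for small generations remain to be found. Another open question concerns $i\times j$ blocks of $H^{-1}$ for fixed $p$. Theorem 3 and transposition show that such a block behaves as in the uniform model when $\min\{i,j\}\le(1-\eta)nh_q(p)$. Counting entropy suggests that this could persist up to area $ij\approx n^2h_q(p)$. We have not proved this.

## Appendix

*Proof of Lemma 2:* We begin with two bounds valid in both cases. For $|y|=t$, independence of the coordinates gives
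$$G_t(z):=\sum_wb_w\hat\sigma_w(y)z^w=\Big(p_0-\frac{pz}{q-1}\Big)^t(p_0+pz)^{n-t}.$$
If the law of $x$ is invariant under non-zero scalars, then $\Pr\{x\cdot y=0\}=(1+(q-1)E\chi(x\cdot y))/q$. The uniform law contributes nothing to $E\chi(x\cdot y)$. Let $r(t)$ be the sum of the absolute values of the coefficients of $G_t$. Then
$$M(t):=\max\{a(t),a'(t)\}\le\frac{1+(q-1)r(t)}q. \tag{13}$$
Moreover,
$$1-a(t)=\Big(1-\frac1q\Big)\Big(1-\Big(1-\frac{qp}{q-1}\Big)^t\Big)\ge\frac{\min\{pt,1\}}4 .$$
A replaced row is non-orthogonal to $y$ with probability $1-1/q$, so $1-a'(t)\ge(1-1/q)(1-a(t))$. Therefore
$$M(t)\le e^{-\min\{pt,1\}/8}. \tag{14}$$

With $c$ from (4), fix $0<\rho<1/4$ such that $(eq/\rho)^\rho<e^{c/8}$. Call $t$ *extreme* if $t\le\rho n$, or if $q=2$ and $t\ge(1-\rho)n$. We have $s_t\le(eqn/t)^t$, and $s_t=s_{n-t}$ for $q=2$. So every extreme $t$ satisfies $s_t\le(eq/\rho)^{\rho n}$, and (14) gives
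$$s_tM(t)^{k-1}\le n^{-4}\qquad\text{for extreme }t>1/p. \tag{15}$$

*Case I.* Let $T$ be the set of extreme weights $t\ge1$. For $1\le t\le1/p$, (14) gives
$$s_tM(t)^{k-1}\le\big(qne^{-cnp/8}\big)^t\le n^{-4}.$$
With (15), this proves (6) with $\delta_n=0$.

Now let $t\notin T$ and $z=e^{i\varphi}$. If $q\ge3$, then $|G_t(z)|\le(1-p/2)^t$. If $q=2$, then $|p_0\pm pz|^2=1-2pp_0(1\mp\cos\varphi)$, so $|G_t(z)|\le e^{-2pp_0\rho n}$. In both situations $|G_t(z)|\le e^{-\rho np/q}$. Cauchy's coefficient bound gives $r(t)\le(n+1)e^{-\rho np/q}\le1/n$, and (13) yields (5).

*Case II.* Put $\theta=1-qt/((q-1)n)$ and $u=p/p_0$. Expanding the logarithms gives
$$G_t(z)=p_0^n\exp\Big(nu\theta z+\sum_{i\ge2}c_iz^i\Big),\qquad |c_i|\le nu^i.$$
The sum of the absolute values of the coefficients is submultiplicative on power series. Since $np^2\to0$, $np\ge\ln n$ and $|\theta|\le1$, we obtain
$$r(t)\le2e^{-np(1-|\theta|)}\le2n^{|\theta|-1}. \tag{16}$$
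Let $T=\{t\ge1:|\theta|>1/\ln n\}$. Outside $T$ we have $r(t)\le2e/n$, and (13) yields (5). To prove (6), we cover $T$ by three ranges.

i) Let $t\le n/\ln^3n$. For $w\in B$, the support of $x\sim\sigma_w$ meets that of $y$ with probability at most $wt/n\le1/4$. A uniform vector is non-orthogonal to $y$ with probability at least $1/2$. Hence
$$a'(t)\le a(t)-\beta/4\le(1-\beta/4)a(t).$$
The event that the supports meet in exactly one coordinate gives $1-a(t)\ge pt(1-pt)$. By (4), $(k-1)p(1-pt)\ge np-1$ in this range. The range therefore contributes at most $\delta_n(1-\beta/4)^j$ to (6), where
$$\delta_n=\sum_{t\ge1}\big(qne^{1-np}\big)^t\to0.$$

ii) Let $t>n/\ln^3n$ be extreme. If $t>1/p$, use (15). Otherwise (14) gives
$$s_tM(t)^{k-1}\le\big(eq\,n^{-1/9}\ln^3n\big)^t\le n^{-4}.$$

iii) Let $t\in T$ not be extreme. Then $1/\ln n<|\theta|\le1-\rho$. Hoeffding's inequality gives $s_t\le q^ne^{-\theta^2n/2}$. By (13), (16) and (4),
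$$s_tM(t)^{k-1}\le q^{d+1}\exp\Big(-\frac n{2\ln^2n}+2qn^{1-\rho}\Big)\le n^{-4}.$$

Summing the three ranges proves (6). ∎

*Proof of Lemma 4:* Since $b_{<g}\to0$ and $npp_0\to\infty$, the central limit theorem gives $g\le np$. For $1\le w\le w_{\max}$,
$$\frac{N_{w+1}}{N_w}=\frac{(q-1)(n-w)}{w+1}\ge1+c. \tag{17}$$
The definition of $g$ then gives $N_g\ge c/\ln n$.

*Case I.* If $p\le n^{-1/2}$, take $j=12$, and note that the ratio in (17) is at least $n^{1/3}$ for $w\le g+j$. Otherwise take $j=\lceil K\ln n\rceil$ with $K$ a sufficiently large constant. Either way, $N_w\ge n^3$ for $g+j\le w\le w_{\max}$. By (3), $m\kappa(\{g+j,\dots,n\})\to0$. It remains to show that
$$m\sum_{g\le w<g+j}b_w\to0. \tag{18}$$

Put $\xi=3\sqrt{np\ln n}$ and $\ell=\lfloor np/\xi\rfloor$. Then $j=o(\ell)$, $\ell\le\xi$ and $\xi=o(np)$. If $g+j\le np-\xi$, the Chernoff bound shows that the sum in (18) is at most $n^{-9/2}$.

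Otherwise $[g-\ell,g+\ell]\subseteq[np-3\xi,np+\xi]$. On this interval,
$$\frac{b_{w+1}}{b_w}=\frac{(n-w)p}{(w+1)p_0}=1+O(1/\ell).$$
So all $b_w$ with $|w-g|\le\ell$ agree up to a constant factor. Comparing with the $\ell$ weights just below $g$, we bound the left side of (18) by $O(j/\ell)\,mb_{<g}=o(1)$.

*Case II.* Here $g\le np=O(\ln n)$. Also $q^d\le s_g/N_g\le(qn)^g\ln n/c$, so $d=O(\ln^2n)$. For some constant $K$, we have $b_{w+1}/b_w\le np/p_0\le K\ln n$ for all $w$. Since $mb_{g-1}$ is bounded,
$$mb_{g+i}=O\big((K\ln n)^{i+1}\big)\qquad\text{uniformly in }i\ge0.$$
The ratio in (17) is now at least $\sqrt n$, so $N_{g+i}\ge cn^{i/2}/\ln n$ for $g+i\le w_{\max}$. With (3),
$$m\kappa(\{g+1,\dots,n\})\le O\big(\sqrt{\ln n}\big)\sum_{i\ge1}(K\ln n)^{i+1}n^{-i/4}+o(1)\to0.$$
∎

*Proof of Lemma 5:* We have $q^d\ge n/N_g$, so $d\to\infty$. Let $Q$ be a uniform $d\times n$ matrix. Both $U$ and $Q$ have full rank with probability $1-o(1)$. Given full rank, the row space of $U$ and the kernel of $Q$ are uniform $k$-dimensional subspaces. We may therefore take $W=\ker Q$.

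For a line $\lambda$, let $I_\lambda$ indicate that $\lambda\subseteq W$. These indicators have mean $q^{-d}$ and are pairwise independent. A fraction $g/n$ of the lines of weight $g$ have a given coordinate in their support. We apply the first moment method to lines of weight below $g$, to $X=X(W)$, and to pairs of weight-$g$ lines with intersecting supports. This gives
$$\Pr\{W\text{ is not regular}\}\le\frac1{\ln n}+\frac{N_g}{\ln^4n}+\frac{N_g^2g^2}n+o(1)\to0.$$

For the Poisson approximation we use the Stein–Chen coupling bound [16, Th. 1.B]. It states that if $X=\sum_\lambda I_\lambda$ has mean $N$, and $X^\lambda$ is defined on the same space with the law of $X$ given $I_\lambda=1$, then
$$\mathrm{TV}(X,\mathrm{Po}(N))\le\frac1N\sum_\lambda E[I_\lambda]\,E|X+1-X^\lambda|.$$

Given a line $\lambda$ of weight $g$, choose a coordinate $i$ in its support. Redefine column $i$ of $Q$ so that $Q$ annihilates $\lambda$. This produces the required conditional law, and it affects only lines whose support contains $i$. The expected number of such lines of weight $g$ in the old kernel is $N_gg/n$. By pairwise independence, the same quantity bounds their expected number in the new kernel, excluding $\lambda$. Hence
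$$E|X+1-X^\lambda|\le2N_gg/n\to0.$$
∎
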